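\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Limits of Decoupling Fractal Dimension and Hurst Effect\\ for Isotropic Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dagum family allows the fractal dimension and the Hurst effect of a Gaussian field to be chosen separately. We ask which Hurst effects remain available when an isotropic covariance on $\R^d$ is held fixed on a whole ball.

If the covariance has more than one continuation outside the ball, then it has one with tail $r^{-\beta}$ for every $0<\beta<(d-1)/2$, and this bound cannot be increased. For H\"older continuous covariances whose spectral density is bounded below by a power at high frequencies, we give a formula for the supremum of the attainable exponents, with tails understood in mean square. It holds for all but countably many radii.

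Among covariances with fractal index $\alpha\in(0,2)$ and spectral density at least of the Dagum order $z^{-d-\alpha}$ at infinity, the exponent $\beta$ is always attainable if and only if $\beta\le 2\alpha+3(d-1)/2$. On the line this reads $H\ge 2D-3$. For $D>7/4$, the covariance on an arbitrarily short interval can force long memory.
\end{abstract}

\section{Introduction}

The theory of isotropic covariance functions rests on the spectral representation of Schoenberg \cite{Sch}. Two features of such a function matter most in applications. Its behaviour at the origin gives the fractal dimension $D$ of the Gaussian field, and its behaviour at infinity gives the Hurst coefficient $H$.

For self-affine models each of these numbers determines the other. Gneiting and Schlather \cite{GS} showed that the generalized Cauchy family separates them, and Mateu, Porcu and Nicolis \cite{MPN} did the same for the Dagum family. The spectral side was worked out by Lim and Teo \cite{LT} for the first family, and by Faouzi, Porcu, Kondrashuk and Malyarenko \cite{FPKM} for the second. In both cases one exponent governs the high frequencies and another the low frequencies.

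These results separate two numbers. They do not separate the local law of the field from its memory, since changing the Hurst parameter of either family also changes the law on every ball. This suggests a stronger question. Suppose that the covariance is known exactly up to a distance $R$. Which Hurst effects are then still possible?

Continuation of positive definite functions goes back to Krein \cite{Kre} on the line, and to Rudin \cite{Rud} for radial functions; see also \cite{Gne}. Continuations with controlled behaviour at infinity have been built for exact simulation \cite{GSPSJ}. The closest work known to us is that of Bachmayr, Cohen and Migliorati \cite{BCM}. They obtain a compactly supported continuation by smooth truncation, assuming two-sided power bounds on the spectral density and integrability of sufficiently many derivatives of the covariance at infinity. They also use narrow spectral peaks at lacunary frequencies to show that truncation can fail. Our extremal example has peaks of the same kind, but the obstruction we derive applies to every continuation, however it is constructed.

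We find that a local law can put a ceiling on the decay of the covariance without determining the covariance, and we compute this ceiling. The reason is that a sharp peak at a high frequency can be resolved from a short window. Every continuation must retain the peak, and so must keep oscillating over a long distance. Rough fields have enough high-frequency mass for this to compete with a power tail.

Section~\ref{s2} fixes the notation. Section~\ref{s3} states three results: a range of Hurst effects that is available whenever the continuation is not unique, a formula for the critical exponent of a regular covariance, and the sharp relation with the fractal dimension. Section~\ref{s4} records what remains open. All proofs are in the Appendix.

\section{Background Material}\label{s2}

\subsection{Radial Positive Definite Functions and Their Continuations}

Let $\Phi_d$ be the class of continuous $\phi:[0,\infty)\to\R$ with $\phi(0)=1$ such that $\phi(\|\cdot\|)$ is positive definite on $\R^d$. Throughout,
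\[
\kappa=\frac{d-1}{2},\qquad \jb{x}=(9+|x|^2)^{1/2},\qquad
\Omega_d(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t),
\]
with $\Omega_d$ extended as an even function. For a finite signed measure or an integrable function $\tau$ on $\R$, put
\[
\widehat\tau(t)=\int e^{itx}\,\tau(\mathrm dx),\qquad \phi_\tau(r)=\int\Omega_d(rx)\,\tau(\mathrm dx).
\]
By \cite{Sch}, $\phi\in\Phi_d$ if and only if $\phi=\phi_\mu$ for a unique even probability measure $\mu$, its \emph{Schoenberg measure}. The absolutely continuous part of $\mu$ is a constant multiple of $|x|^{d-1}f(|x|)\dd x$, where $f$ is the \emph{isotropic spectral density}. A singular part is allowed.

A \emph{continuation of $\phi$ from $[0,R]$} is a member of $\Phi_d$ that equals $\phi$ on $[0,R]$. The two Gaussian fields then have the same law on every set of diameter at most $R$. Let $\M_R$ be the set of finite positive measures $\nu$ on $\R$ with $\widehat\nu=\widehat\mu$ on $[-R,R]$. This set is convex and weakly compact. For $d\ge2$,
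\[
\phi_\nu(r)=c_d\int_{-1}^1\widehat\nu(ru)(1-u^2)^{(d-3)/2}\dd u,
\]
and this Abel equation has a unique even solution on $[-R,R]$. Hence, for every $d$, each $\nu\in\M_R$ gives a continuation $\phi_\nu$, and the Schoenberg measure of each continuation lies in $\M_R$.

Let $\Sp_R$ be the space of entire functions $G(z)=\int e^{itz}u(t)\dd t$ with $u\in C_c^\infty(-R/2,R/2)$. It is stable under real translations and multiplication by polynomials. If $G\in\Sp_R$ and $G(w)=0$, then $G/(\cdot-w)\in\Sp_R$. The quantity
\[
\|G\|^2=\int|G|^2\dd\mu
\]
is unchanged when $\mu$ is replaced by any $\nu\in\M_R$. We use Krein's theorem \cite{Kre} in the following form. \emph{If $\tau$ is a finite signed measure with $\int|G|^2\dd\tau\ge0$ for all $G\in\Sp_R$, then some finite positive measure has Fourier transform $\widehat\tau$ on $[-R,R]$.}

\subsection{Fractal Dimension and Attainable Hurst Effects}

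We say that $\phi$ has \emph{fractal index} $\alpha\in(0,2)$ if $1-\phi(r)\sim cr^\alpha$ as $r\to0$, with $c>0$. The graph of the Gaussian field then has dimension $D=d+1-\alpha/2$ \cite{GS}. By the Tauberian theorems of Pitman \cite{Pit} and Bingham \cite{Bin}, $\phi$ has fractal index $\alpha$ if and only if, for some $c'>0$,
\begin{equation}\label{taub}
\mu(\{|x|>X\})\sim c'X^{-\alpha},\qquad X\to\infty .
\end{equation}

We call $\beta>0$ \emph{attainable from $[0,R]$} if some continuation $\tilde\phi$ satisfies $r^\beta\tilde\phi(r)\to1$ as $r\to\infty$. We call it \emph{attainable in mean square} if some continuation satisfies the weaker condition
\[
\frac1T\int_T^{2T}|r^\beta\tilde\phi(r)-1|^2\dd r\to0,\qquad T\to\infty .
\]
Our results are unchanged if the limit $1$ is replaced by another positive constant. As in \cite{FPKM}, an exponent $\beta\in(0,1)$ corresponds to the Hurst coefficient $H=1-\beta/2$.

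\subsection{The Dagum Family and Regular Covariances}

The Dagum function
\[
\mathcal D_{\lambda,\delta}(r)=1-\Big(\frac{r^\delta}{1+r^\delta}\Big)^\lambda,\qquad 0<\delta<2,\quad 0<\delta\lambda<2,
\]
belongs to every $\Phi_d$ \cite[Theorem 9]{BMP}. Its fractal index is $\alpha=\delta\lambda$, its tail is asymptotic to $\lambda r^{-\delta}$, and its spectral density satisfies $f(z)\sim cz^{-d-\alpha}$ as $z\to\infty$ \cite[Section 3.3]{FPKM}.

We call $\phi\in\Phi_d$ \emph{regular} if $1-\phi(r)=O(r^a)$ at the origin for some $a>0$, and if $f(z)\ge cz^{-M}$ for some $c,M>0$ and all large $z$. No upper bound or smoothness is imposed on $f$. The Dagum functions above and the Mat\'ern functions are regular.

For $0<\alpha<2$ and $\gamma\ge\alpha$, let $\Phi_d(\alpha,\gamma)$ be the class of $\phi\in\Phi_d$ that have fractal index $\alpha$ and satisfy $f(z)\ge cz^{-d-\gamma}$ for some $c>0$ and all large $z$. Its members are regular, and $\mathcal D_{\lambda,\delta}\in\Phi_d(\delta\lambda,\delta\lambda)$.

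\section{Theoretical Results}\label{s3}

\subsection{Hurst Effects Available without Regularity}

When the continuation is unique, there is nothing to choose. In every other case, isotropy alone provides a range of Hurst effects.

\begin{theorem}\label{t1}
\emph{(i)} If $\phi\in\Phi_d$ has more than one continuation from $[0,R]$, then every $0<\beta<(d-1)/2$ is attainable from $[0,R]$.

\emph{(ii)} Let $\beta>(d-1)/2$ and $0<\alpha<2$. There is a regular $\phi\in\Phi_d$ with fractal index $\alpha$ such that, for every $R>0$, the continuation from $[0,R]$ is not unique and $\beta$ is not attainable, even in mean square.
\end{theorem}

Thus non-uniqueness makes every $H\in(1/2,1)$ attainable when $d\ge3$. In the plane it makes every $H\in(3/4,1)$ attainable, and $3/4$ cannot be lowered.

\subsection{The Critical Exponent of a Regular Covariance}

Beyond $(d-1)/2$ the answer depends on $\phi$. For $x\in\R$ define
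\begin{align*}
m_R(x)&=\inf\{\|G\|^2:\ G\in\Sp_R,\ G(x)=1\},\\
\ell_R(x)&=\min\big(1,\ \inf\{\|(\cdot-x)G\|:\ G\in\Sp_R,\ \|G\|=1\}\big).
\end{align*}
Both functions are even and depend only on the values of $\phi$ on $[0,R]$. The first is the Christoffel function, familiar from the moment problem \cite{Akh} as the largest mass that a solution can place at $x$. The second measures how sharply a filter supported in the window can isolate the frequency $x$. It is a version, localized in frequency, of the minimal uncertainty of a symmetric operator \cite{MK}. For $p=1,2$ put
\begin{equation}\label{crit}
\beta_p(R)=\kappa+\sup\Big\{\sigma\ge0:\ \int_\R\Big(\frac{m_R(x)}{\ell_R(x)^{\sigma}\jb{x}^{\kappa}}\Big)^{p}\frac{\mathrm dx}{\ell_R(x)}<\infty\Big\}.
\end{equation}

\begin{theorem}\label{t2}
Let $\phi\in\Phi_d$ be regular, and let $0<R<R'$ and $\beta>0$.
\begin{enumerate}
\item[\emph{(i)}] If $\beta>\beta_2(R)$, then $\int_1^\infty\tilde\phi(r)^2r^{2\beta-1}\dd r=\infty$ for every continuation $\tilde\phi$ from $[0,R]$. Moreover, $\beta$ is not attainable from $[0,R]$, even in mean square.
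\item[\emph{(ii)}] If $\beta<\beta_2(R')$, then $\beta$ is attainable in mean square from $[0,R]$.
\item[\emph{(iii)}] If $\beta<\beta_1(R')$, then $\beta$ is attainable from $[0,R]$.
\end{enumerate}
Consequently $\beta_2$ is nonincreasing. For all but countably many $R$, the exponents attainable in mean square from $[0,R]$ form an interval with endpoints $0$ and $\beta_2(R)$.
\end{theorem}

For the Dagum functions above, $\ell_R$ is bounded away from zero by Lemma~\ref{l5}(b). Hence $\beta_1\equiv\infty$, and their local law is compatible with every exponent. The next result shows that this does not follow from their fractal dimension and spectral lower bound.

\subsection{Coupling with the Fractal Dimension}

\begin{theorem}\label{t3}
Let $0<\alpha<2$, $\gamma\ge\alpha$, and
\[
\beta^*=\frac{d-1}{2}+\frac{2\alpha+d-1}{1+\gamma-\alpha}.
\]
\begin{enumerate}
\item[\emph{(i)}] For every $\phi\in\Phi_d(\alpha,\gamma)$ and $R>0$, every $0<\beta\le\beta^*$ is attainable from $[0,R]$.
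\item[\emph{(ii)}] There is $\phi\in\Phi_d(\alpha,\gamma)$ for which no $\beta>\beta^*$ is attainable from any $[0,R]$, even in mean square.
\end{enumerate}
\end{theorem}

Applying (i) to the function in (ii) gives a covariance with fractal index $\alpha$ and tail $r^{-\beta^*}$ whose exponent cannot be increased without changing it in every neighbourhood of the origin. In the Dagum case $\gamma=\alpha$ we have $\beta^*=2\alpha+3(d-1)/2$.

\begin{corollary}\label{c1}
Let $d=1$, $0<\alpha<2$, $D=2-\alpha/2$ and $R>0$. A Hurst coefficient $H\in(1/2,1)$ is attainable from $[0,R]$ for every $\phi\in\Phi_1(\alpha,\alpha)$ if and only if
\[
H\ge 2D-3 .
\]
If $D>7/4$, some $\phi\in\Phi_1(\alpha,\alpha)$ has no integrable continuation from any interval.
\end{corollary}

\section{Conclusion}\label{s4}

The freedom to choose $D$ and $H$ separately does not always survive when the whole local law is prescribed. Theorems~\ref{t1} and~\ref{t3} give sharp ranges in which it does. Theorem~\ref{t2} identifies the obstruction, for each regular covariance, through two functions computed from the local data.

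Three points are left open. For an individual regular covariance our formula is exact in mean square, while for pointwise tails we only place the supremum between $\sup_{R'>R}\beta_1(R')$ and $\beta_2(R)$. We do not decide the endpoints in Theorems~\ref{t1} and~\ref{t2}. Finally, we have no formula beyond $(d-1)/2$ for covariances that are not regular.

\appendix
\section{Proofs}

Constants $c,C>0$ may depend on $\phi$, $d$, the radii and the fixed exponents. They do not depend on $r$, on $G$, or on the frequency. We write $m,\ell$ for $m_R,\ell_R$. The function $\ell$ is $1$-Lipschitz, being an infimum of $1$-Lipschitz functions.

The standard asymptotics of Bessel functions give $|\Omega_d^{(j)}(t)|\le C_j|t|^{-\kappa}$. They also give $\Omega_d(t)=\operatorname{Re}\{e^{it}a(t)\}$ for $t\ge1$, with $|a^{(j)}(t)|\le C_jt^{-\kappa-j}$. Let $X\ge1$ and $0<h\le1$. Suppose that $g$ is smooth, vanishes for $|x|<X/4$, and satisfies $\|g^{(j)}\|_{L^1}\le Ah^{-j}$ for $0\le j\le n$. The first estimate when $rh\le4$, and $n$ integrations by parts otherwise, show that
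\begin{equation}\label{bes}
|\phi_g(r)|\le C_nA\,(rX)^{-\kappa}(1+rh)^{-n}.
\end{equation}

\begin{lemma}\label{l1}
For every $\beta>0$ there are positive measures $\rho$ on $[-1,1]$, of arbitrarily small mass, with $r^\beta\phi_\rho(r)\to1$.
\end{lemma}

\begin{proof}
The Schoenberg measure of $(1+r^2)^{-\beta/2}$ has no atom at $0$. Multiply it by an even smooth cutoff with small support, equal to $1$ near $0$ and with values in $[0,1]$. On $\R^d$, this convolves $(1+\|\cdot\|^2)^{-\beta/2}$ with a Schwartz function of integral $1$. By dominated convergence, the asymptotics at infinity are preserved.
\end{proof}

Put $K(z)=\sup\{|G(z)|^2:G\in\Sp_R,\ \|G\|\le1\}$ for $z\in\mathbb C$, so that $m=1/K$ on $\R$. Suppose that $K$ is locally bounded. Evaluation at $z$ is then represented by a vector $k_z$ in the completion of $\Sp_R$, with $\|k_z\|^2=K(z)$. For real $x$, the function
\[
e_x(z)=(k_x,k_z)/K(x)^{1/2}
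\]
is a locally uniform limit of unit vectors of $\Sp_R$, and is therefore entire. In the next lemma $\mu$ may be any finite positive measure.

\begin{lemma}\label{l2}
Suppose that $K$ is locally bounded, and let $x\in\R$.
\begin{enumerate}
\item[\emph{(a)}] $\int|e_x|^2\dd\nu\le1$ for all $\nu\in\M_R$.
\item[\emph{(b)}] Some $\mu_x\in\M_R$ has an atom of mass $m(x)$ at $x$ and is otherwise carried by the zeros of $e_x$.
\item[\emph{(c)}] If $|z-x|<\ell(x)$, then $(1-|z-x|^2/\ell(x)^2)K(z)\le|e_x(z)|^2\le K(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Fatou's lemma. For (b), apply Krein's theorem to $\mu-m(x)\delta_x$ and add the atom back. This atom contributes $1$ to the integral in (a), so the remaining mass lies on the zeros of $e_x$.

If $G\in\Sp_R$ vanishes at $x$, then $G=(\cdot-x)Q$ with $Q\in\Sp_R$ and $\|Q\|\le\|G\|/\ell(x)$. Hence $|G(z)|\le|z-x|K(z)^{1/2}\|G\|/\ell(x)$. Such $G$ are dense in $k_x^\perp$, so the projection of $k_z$ on $k_x^\perp$ has squared norm at most $|z-x|^2K(z)/\ell(x)^2$. Pythagoras' theorem gives (c).
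\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
We first recall the classical argument that $K$ is locally bounded. Let $\tau\ne0$ be a difference of two members of $\M_R$, and choose $G_0\in\Sp_R$ with $|G_0|^2\tau\ne0$. The function
\[
W(z)=\int\frac{|G_0(x)|^2}{x-z}\,\tau(\mathrm dx)
\]
is nonzero and of bounded type in each half-plane. Thus $\log|W|$ is locally integrable in the plane. For $G\in\Sp_R$ and nonreal $z$, the function $Q=(G_0(z)G-G(z)G_0)/(\cdot-z)$ lies in $\Sp_R$, so $\int Q\overline{G_0}\dd\tau=0$. It follows that
\[
|G(z)|\le\frac{2|G_0(z)|\,\|G_0\|\,\|G\|}{|\operatorname{Im}z|\,|W(z)|}.
\]
Averaging the subharmonic function $\log|G|$ over unit discs shows that $K$ is locally bounded.

Take $\rho$ from Lemma~\ref{l1} with $\int K\dd\rho\le1/2$. Krein's theorem gives a positive measure $\mu'$ whose Fourier transform is $\widehat\mu-\widehat\rho$ on $[-R,R]$. It satisfies $\int|G|^2\dd\mu'\ge\|G\|^2/2$, so Lemma~\ref{l2} applies to $\mu'$. For the kernels of $\mu'$ we have $(k_x,k_0)\ne0$ when $x$ is close to $0$. Fix such an $x\ne0$. Then $\mu'_x$ gives no mass to a neighbourhood of $0$, and so $\phi_{\mu'_x}(r)=O(r^{-\kappa})$. The measure $\rho+\mu'_x$ lies in $\M_R$ and gives the required continuation, since $\beta<\kappa$.
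\end{proof}

Part (ii) of Theorem~\ref{t1} is proved at the end. From now on $\phi$ is regular. There are $N>1$, $c_0>0$ and $\chi_0\in C_c^\infty(\R)$, with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$, such that
\[
\mu\ge 2b\dd x,\qquad b(x)=c_0(1-\chi_0(x))\jb{x}^{-N}.
\]
For $\phi\in\Phi_d(\alpha,\gamma)$ we take $N=1+\gamma$. Fix an even real function $V$ with $\widehat V\in C_c^\infty$, $0\le\widehat V\le1$ and $\widehat V=1$ on $[-R,R]$. For a finite signed measure $\tau$ put
\[
[\tau]=\sup_x\jb{x}^N|V*\tau(x)|.
\]
The next lemma lets $b$ absorb errors that are small in this seminorm. Its proof is the usual Neumann series for recovering a band-limited function across a gap \cite{DS}.

\begin{lemma}\label{l3}
If $[\tau]<\infty$, there is a smooth real function $w$ with $\widehat w=\widehat\tau$ on $[-R,R]$ and $|w|\le C[\tau]\,b$, all of whose derivatives are integrable.
\end{lemma}

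\begin{proof}
The operator $Pu=V*(\chi_0u)$ is a compact contraction of $L^2(\R)$, so its norm is attained. If the norm were $1$, some nonzero $\chi_0u$ would have a compactly supported Fourier transform, which is impossible. Hence $u=V*\tau+Pu$ has a real solution with $\|u\|_{L^2}\le C[\tau]$. The equation then gives $|u(x)|\le C[\tau]\jb{x}^{-N}$. The derivatives of $u$ obey similar bounds, because $\widehat u$ is supported in the support of $\widehat V$. On $[-R,R]$ we have $\widehat u=\widehat\tau+\widehat{\chi_0u}$. Take $w=(1-\chi_0)u$.
\end{proof}

\begin{lemma}\label{l4}
Let $\nu=b\dd x+\sum_{i\ge0}\nu_i$ belong to $\M_R$, where the $\nu_i$ are positive and compactly supported. For $i\ge i_0$, let $g_i\in C_c^\infty(\R\setminus\{0\})$ be nonnegative with the same mass as $\nu_i$. Suppose that $[\sum_{i\ge n}(\nu_i-g_i)]\to0$ as $n\to\infty$. If $r^\beta\sum_{i\ge i_0}\phi_{g_i}(r)\to0$, pointwise or in mean square, then $\beta$ is attainable from $[0,R]$ in the same sense.
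\end{lemma}

\begin{proof}
Take $n$ large. Approximate $\sum_{i<n}\nu_i$ weakly by nonnegative functions $q\in C_c^\infty(\R\setminus\{0\})$ supported in a fixed compact set. The functions $y\mapsto\jb{x}^NV(x-y)$, $x\in\R$, are uniformly bounded and equicontinuous on that set, so the approximation also holds in the seminorm $[\,\cdot\,]$. With $\rho$ from Lemma~\ref{l1}, we can therefore make $[\tau]$ as small as we wish, where
\[
\tau=\sum_{i\ge0}\nu_i-q-\sum_{i\ge n}g_i-\rho .
\]
Lemma~\ref{l3} then gives $w$ with $|w|\le b$. The measure $\rho+(q+b+w+\sum_{i\ge n}g_i)\dd x$ is positive and lies in $\M_R$. By \eqref{bes}, the functions $\phi_q$, $\phi_{b+w}$ and each single $\phi_{g_i}$ decay faster than any power. The conclusion follows.
\end{proof}

\begin{lemma}\label{l5}
Let $x\in\R$ and $X=\jb{x}$.
\begin{enumerate}
\item[\emph{(a)}] $1\le K(z)\le CX^N$ for $|z-x|\le10$.
\item[\emph{(b)}] $\ell(x)^{-2}\le1+CX^N\mu([x-1,x+1])$.
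\item[\emph{(c)}] Let $B$ be the closed disc with centre $x$ and radius $\ell(x)/(10\log X)$. Then $K(z)\asymp K(x)$ on $B$, and $\nu(B\cap\R)\le Cm(x)$ for all $\nu\in\M_R$.
\item[\emph{(d)}] $\int_x^{x+1}\mathrm dy/\ell(y)\le C\log^2X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{l3} to Lebesgue measure on the support of $\chi_0$. This bounds the integral of $|G|^2$ over that support by $C\|G\|^2$. Hence $\int|G(y)|^2\jb{y}^{-N}\dd y\le C\|G\|^2$. Since $G=V*G$ and $V$ decays rapidly in horizontal strips, the upper bound follows from the Cauchy--Schwarz inequality. For the lower bound, let $G_0\in\Sp_R$ be the Fourier transform of an even probability density. Then $|G_0|\le1$ on $\R$ and $G_0(iy)\ge1$, so $G_0(\cdot-\operatorname{Re}z)$ is an admissible test function.

(b) Put $Q=(\cdot-x)G$. By the maximum principle,
\[
\|G\|^2\le\|Q\|^2+\mu([x-1,x+1])\max_{|z-x|=1}|Q(z)|^2 .
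\]
Now use (a).

(c) By (a) and Lemma~\ref{l2}(c), the function $\log|e_x|$ is harmonic and of modulus at most $C\log X$ for $|z-x|\le\ell(x)/2$. Its gradient on $B$ is thus at most $C\log X/\ell(x)$. Hence $K(z)\asymp|e_x(z)|^2\asymp K(x)$ on $B$. Lemma~\ref{l2}(a) gives the bound on $\nu$.

(d) By (a) and Jensen's formula, $e_x$ has at most $C\log X$ zeros within distance $3$ of $x$. The same bound holds for the number of support points of $\mu_x$ there. Computing norms with $\mu_x$ shows that $\ell(y)\ge\min(1,\operatorname{dist}(y,\operatorname{supp}\mu_x))$. By (b), also $\ell(y)\ge cX^{-N/2}$ on $[x,x+1]$. Each support point therefore contributes at most $C\log X$ to the integral.
\end{proof}

We now discretize \eqref{crit}. Set $x_0=0$ and $x_{i+1}=x_i+\ell(x_i)/(10\log\jb{x_i})$. The points $\pm x_i$ divide $\R$ into intervals $I$. Let $x_I$ be the endpoint of $I$ nearest to the origin, and write $X_I=\jb{x_I}$, $m_I=m(x_I)$ and $\ell_I=\ell(x_I)$. By Lemma~\ref{l5},
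\begin{equation}\label{part}
\begin{gathered}
m\asymp m_I\ \text{ and }\ \ell\asymp\ell_I\ \text{ on } I,\qquad \nu(I)\le Cm_I\quad(\nu\in\M_R),\\
\#\{I:\ I\cap[x,x+1]\ne\emptyset\}\le C\log^3\jb{x}.
\end{gathered}
\end{equation}
Define
\[
S_p(\sigma,\eta)=\sum_I\big(m_I\,\ell_I^{-\sigma}X_I^{\eta-\kappa}\big)^p .
\]
For each $\eta>0$, the integral in \eqref{crit} lies between $c_\eta S_p(\sigma,-\eta)$ and $CS_p(\sigma,0)$.

The truncation inequality $\mu(\{|x|>X\})\le CX\int_0^{1/X}(1-\phi(r))\dd r$ shows that $\int\jb{y}^{2\eta_0}\mu(\mathrm dy)<\infty$ for some $0<\eta_0\le1/2$. Testing with translates of $G_0$ gives $m_I\le C\int\jb{x_I-y}^{-4}\mu(\mathrm dy)$. Together with \eqref{part}, this yields $S_p(0,\eta_0)<\infty$ for $p=1,2$. In particular $\beta_p(R)>\kappa$, by Lemma~\ref{l5}(b).

By H\"older's inequality, the set of $(\sigma,\eta)$ where $S_p$ is finite is convex. Taking convex combinations with $(0,\eta_0)$, we obtain for $\sigma>0$:
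\begin{align}
\kappa+\sigma<\beta_p(R)&\ \Longrightarrow\ S_p(\sigma,\eta)<\infty\text{ for some }\eta>0,\label{up}\\
S_p(\sigma,-\eta)<\infty\text{ for all }\eta>0&\ \Longrightarrow\ \kappa+\sigma\le\beta_p(R).\label{down}
\end{align}

We also need the Sobolev norms $\|u\|_{(s)}^2=\int_{\R^d}|\widehat u(y)|^2(1+\|y\|)^{2s}\dd y$. For every real $s$ one has $\|u\|_{(s)}^2\asymp\sum_{k\in\mathbb Z^d}\|\zeta(\cdot-k)u\|_{(s)}^2$, where the translates of $\zeta\in C_c^\infty(\R^d)$ form a partition of unity \cite[Section 2.4.7]{Tri}. Suppose that each $u_I$ is supported in the shell $\{z:|\,\|z\|-|x_I|\,|\le1\}$. Then \eqref{part} and the Cauchy--Schwarz inequality give
\begin{equation}\label{orth}
\Big\|\sum_Iu_I\Big\|_{(s)}^2\le C\sum_I(\log X_I)^3\,\|u_I\|_{(s)}^2 .
\end{equation}
Let $\tau^\circ$ denote the rotation invariant measure on $\R^d$ with Fourier transform $\phi_\tau(\|\cdot\|)$. Then
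\begin{equation}\label{sob}
\|\tau^\circ\|_{(\sigma-1/2)}^2=c\int_0^\infty\phi_\tau(r)^2(1+r)^{2\sigma-1}r^{2\kappa}\dd r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
Let $\sigma>0$, and let $\nu\in\M_R$ be even with $\|\nu^\circ\|_{(\sigma-1/2)}<\infty$. We show that $\kappa+\sigma\le\beta_2(R)$. By \eqref{sob} this proves the first assertion. It also proves the second, since a continuation attaining $\beta$ in mean square has finite norm whenever $\kappa+\sigma<\beta$.

By \eqref{down}, it suffices to prove $S_2(\sigma,-\eta)<\infty$ for all $\eta>0$. The terms with $\ell_I\ge X_I^{-\eta_0/\sigma}$ are dominated by those of $S_2(0,\eta_0)$. By symmetry, we need only consider intervals with $x_I$ large and positive and $\ell_I<X_I^{-\eta_0/\sigma}$. Fix one, and write $\xi=x_I$, $X=X_I$ and $\epsilon=\ell_I$. Fix also an integer $n>\sigma+1$.

\emph{Step 1: a concentrated function of controlled growth.} Choose $G\in\Sp_R$ with $\|G\|=1$ and $\|(\cdot-\xi)G\|\le2\epsilon$. Chebyshev's inequality gives
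\begin{equation}\label{cheb}
\int_{|x-\xi|\le4\epsilon}|G|^2\dd\nu\ge\frac34 .
\end{equation}
Let $M(t)=\max_{|z-\xi|\le t}|G(z)|$. Since $\nu$ is a probability measure, $M(\sqrt\epsilon)^2\ge3/4$. By Lemma~\ref{l5}(a), $M(1)^2\le CX^N$. The function $\log M$ is convex in $\log t$, and $\log(1/\epsilon)\ge c\log X$. Hence there is a constant $A$, independent of $I$, with
\begin{equation}\label{doub}
M(t')\le(t'/t)^AM(t),\qquad 0<t\le t'\le\sqrt\epsilon .
\end{equation}

Let $L\ge6$ be a constant to be fixed below, and put $t=L\epsilon$. For large $X$ we have $2t\le\sqrt\epsilon$. The functions $z\mapsto G(\xi+tz)/M(t)$ are then bounded by $2^A$ on $|z|<2$ and have maximum modulus $1$ on $|z|\le1$. The family of all holomorphic functions with these two properties is compact, and none of its members vanishes identically on $[-1,1]$. So there are $c_1>0$, depending only on $A$, and an interval $E\subset[\xi-t,\xi+t]$ of length $c_1t$ on which $|G|\ge c_1M(t)$.

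\emph{Step 2: a test function with vanishing moments.} Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. Put $F(x)=|G(x)|^2\chi((x-\xi)/\epsilon)$. In the variable $(x-\xi)/t$, the moments of $F$ have modulus at most $10M(t)^2/L$. Multiplying a bump function on $E$ by a polynomial of degree at most $n$, we obtain $v\in C_c^\infty(E)$ with the same moments as $F$ up to order $n$, and with
\[
|v^{(j)}|\le C_jM(t)^2L^{-1}t^{-j}.
\]
Here $C_j$ does not depend on $L$. Thus $\int|v|\dd\nu\le C_0c_1^{-2}L^{-1}\int|G|^2\dd\nu$, and we fix $L$ so that this is at most $1/4$.

The function $\Theta_I=(F-v)/M(t)^2$ is supported in $[\xi-L\epsilon,\xi+L\epsilon]$ and has vanishing moments up to order $n$. Cauchy's estimates give $|\Theta_I^{(j)}|\le C\epsilon^{-j}$ for $j\le n$. By Lemma~\ref{l5}(c), $M(|I|)^2\le C/m_I$, and $t/|I|=10L\log X$. Hence \eqref{cheb} and \eqref{doub} yield
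\begin{equation}\label{low}
\int\Theta_I\dd\nu\ge\frac1{2M(t)^2}\ge c\,m_I(\log X)^{-2A}.
\end{equation}

\emph{Step 3: duality.} The Fourier transform of $u_I=\Theta_I(\|\cdot\|)$ at radius $r$ is a constant times $\int\Theta_I(x)x^{2\kappa}\Omega_d(rx)\dd x$. On the support of $\Theta_I$, the $n$th derivative of $x^{2\kappa}\Omega_d(rx)$ is at most $CX^\kappa r^{-\kappa}(1+r)^n$ in modulus. Taylor's formula and \eqref{bes} therefore give
\[
|\widehat u_I|\le C\epsilon X^\kappa r^{-\kappa}\min\Big\{\epsilon(1+r),\frac1{\epsilon(1+r)}\Big\}^n,
\qquad\text{so that}\qquad
\|u_I\|_{(1/2-\sigma)}^2\le CX^{2\kappa}\epsilon^{2\sigma}.
\]
Pair $\nu^\circ$ with a finite sum $\sum a_Iu_I$, where $a_I\ge0$. By \eqref{low} and \eqref{orth},
\[
\sum a_Im_I(\log X_I)^{-2A}\le C\Big(\sum a_I^2(\log X_I)^3X_I^{2\kappa}\ell_I^{2\sigma}\Big)^{1/2}.
\]
Since the $a_I$ are arbitrary, $\sum m_I^2\ell_I^{-2\sigma}X_I^{-2\kappa}(\log X_I)^{-4A-3}$ converges over the intervals under consideration. Thus $S_2(\sigma,-\eta)<\infty$ for all $\eta>0$.
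\end{proof}

For the converse we need to smooth a measure while keeping its first moments.

\begin{lemma}\label{l6}
Let $\nu$ be a measure on an interval $E$ of length $h$, with $\nu(E)\le A$ and $\nu\ge tA\dd x/h$, where $0<t\le1$. For each $n$ there is a nonnegative $g\in C_c^\infty(\operatorname{int}E)$ with the same moments as $\nu$ up to order $n$, and with $\|g^{(j)}\|_{L^1}\le C_{n,j}A(th)^{-j}$ for all $j$.
\end{lemma}

\begin{proof}
Rescale so that $E$ has endpoints $0,1$ and $A=1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Push the positive measure $\nu-t\chi\dd x$ affinely into $[2u,1-2u]$, and convolve it with a nonnegative mollifier of radius $u$. The result $g_1$ satisfies $\|g_1^{(j)}\|_{L^1}\le C_ju^{-j}$, and the moments up to order $n$ have changed by $O(u)$. So there is a polynomial $Q$ of degree at most $n$, with coefficients $O(u)$, such that $g=g_1+(t+Q)\chi$ has the required moments. Taking $u=c_nt$ with $c_n$ small makes $g\ge0$.
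\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(ii) and (iii)]
In this proof $m$, $\ell$, $\mu_x$ and the partition refer to $R'$. Let $p=2$ for (ii) and $p=1$ for (iii). Choose $\sigma>0$ with $\beta<\kappa+\sigma<\beta_p(R')$. By \eqref{up}, there is $\eta>0$ with
\begin{equation}\label{fin}
S_p\big(\sigma,(2+3\sigma)\eta\big)<\infty .
\end{equation}

\emph{Step 1: spreading the mass.} Average the measures $\mu_x$ over finer and finer equally spaced grids in $I$, and let $\mu_I\in\M_{R'}$ be a weak limit point. Then $\mu_I\ge c\,m_I\dd x/|I|$ on $I$. Let $U\ge0$ be a Schwartz function, positive on $[-1,1]$, with $\widehat U$ supported in $[R-R',R'-R]$. Put $U_I(x)=c_2(\log X_I)^{-3}U(x-x_I)$. By \eqref{part}, for small $c_2$,
\[
\sum_I\ \sup_{|y-x|\le1}U_I(y)\le\frac12\qquad\text{for all }x.
\]
The Fourier transform of $U_I(\mu_I-\mu)$ vanishes on $[-R,R]$. In particular, $U_I\mu_I$ and $U_I\mu$ have the same mass. Therefore
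\[
\nu=\Big(1-\sum_IU_I\Big)\mu+\sum_IU_I\mu_I
\]
belongs to $\M_R$. Let $\nu_I$ be the restriction of $\nu-b\dd x$ to $I$. Since $\mu\ge2b\dd x$, and by \eqref{part} applied to $\mu$ and to all the measures $\mu_{I'}$,
\[
\nu_I\ge\frac{c\,m_I\dd x}{|I|(\log X_I)^3}\ \text{ on }I,\qquad \nu_I(I)\le Cm_I .
\]

\emph{Step 2: smoothing.} Leave aside finitely many intervals near the origin, and write $X=X_I$. Cut $I$ into $\lceil X^\eta\rceil$ pieces of equal length $h\le X^{-\eta}$. Apply Lemma~\ref{l6} to $\nu_I$ on each piece, with $n\ge N/\eta$, $A=Cm_I$ and $t=cX^{-\eta}(\log X)^{-3}$. Let $g_I$ be the sum of the resulting densities. Since $th\ge c\,\ell_IX^{-3\eta}$, estimate \eqref{bes} gives, for every $k$,
\begin{equation}\label{gI}
|\phi_{g_I}(r)|\le C_k\,m_IX^{\eta}(rX)^{-\kappa}\big(1+r\ell_IX^{-3\eta}\big)^{-k}.
\end{equation}
Taylor's formula on each piece gives $|V*(\nu_I-g_I)(x)|\le Ch^n\nu_I(I)\jb{x-x_I}^{-N}$. As $h^n\le X^{-N}$, we get $[\nu_I-g_I]\le C\nu_I(I)$. These bounds are summable, so the approximation hypothesis of Lemma~\ref{l4} holds.

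\emph{Step 3: decay.} Put $B_I=m_I\ell_I^{-\sigma}X_I^{(1+3\sigma)\eta-\kappa}$. From \eqref{gI} with $k>\sigma$, and from \eqref{sob},
\[
|\phi_{g_I}(r)|\le CB_I\,r^{-\kappa-\sigma},\qquad \|g_I^\circ\|_{(\sigma-1/2)}\le CB_I .
\]
Let $g=\sum g_I$. If $p=1$, then \eqref{fin} gives $\phi_g(r)=O(r^{-\kappa-\sigma})$. If $p=2$, then \eqref{fin} and \eqref{orth} give $\int_1^\infty\phi_g(r)^2r^{2(\kappa+\sigma)-1}\dd r<\infty$. So $r^\beta\phi_g(r)\to0$, pointwise or in mean square respectively, and Lemma~\ref{l4} applies.

Finally, (i) and (ii) show that $\beta_2(R')\le\beta_2(R)$. The last assertion of the theorem holds at every point of right-continuity of this monotone function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Put $\vartheta=(1+\gamma-\alpha)/2$ and $\sigma^*=(\alpha+\kappa)/\vartheta$, so that $\beta^*=\kappa+\sigma^*$. Recall that $N=1+\gamma$.

(i) Let $\nu_0$ be the restriction of $\mu-b\dd x$ to $|x|<2$, and let $\nu_j$, $j\ge1$, be its restriction to $2^j\le|x|<2^{j+1}$. By \eqref{taub},
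\[
\nu_j(\R)\le C2^{-j\alpha},\qquad M_j:=\sup_x\nu_j([x,x+1])=o(2^{-j\alpha}).
\]
Choose $\omega_j\to\infty$ so slowly that $\omega_j^22^{j\alpha}M_j\to0$ and $h_j:=\omega_j2^{-j\vartheta}\le1$. For $j\ge2$, let $g_j$ be the convolution of $\nu_j$ with an even nonnegative mollifier of radius $h_j$. Taylor's formula gives
\[
|V*(\nu_j-g_j)(x)|\le Ch_j^2\int\jb{x-y}^{-N-2}\,\nu_j(\mathrm dy).
\]
We have $\jb{x}\le\jb{x-y}\jb{y}$ and $h_j^22^{jN}=\omega_j^22^{j\alpha}$, and the $\nu_j$ live on disjoint dyadic blocks. Hence
\[
\Big[\sum_{j\ge n}(\nu_j-g_j)\Big]\le C\sup_{j\ge n}\omega_j^22^{j\alpha}M_j\longrightarrow0 .
\]
Fix an integer $k>\sigma^*$ and write $t_j=r2^{-j\vartheta}$. By \eqref{bes},
\[
r^{\beta^*}\sum_j|\phi_{g_j}(r)|\le C\sum_jt_j^{\sigma^*}(1+\omega_jt_j)^{-k}.
\]
Given $\omega>0$, the terms with $\omega_j\ge\omega$ contribute at most $C\omega^{-\sigma^*}$, uniformly in $r$. Each of the finitely many other terms tends to $0$ as $r\to\infty$. The sum therefore tends to $0$, and Lemma~\ref{l4} applies for every $\beta\le\beta^*$.

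(ii) Let $E$ be the union over $k\ge4$ of the intervals $|x\pm2^k|\le2^{k/2}$, and put $a_k=2^{-k\alpha}/k$. Let $\mu$ be the probability measure proportional to
\[
\jb{x}^{-1-\alpha}\mathbf 1_{\R\setminus E}\dd x+\jb{x}^{-1-\gamma}\mathbf 1_E\dd x+\sum_{k\ge4}a_k(\delta_{2^k}+\delta_{-2^k}).
\]
The set $E$ and the atoms change the mass beyond $X$ by $o(X^{-\alpha})$. So \eqref{taub} holds and $\phi_\mu\in\Phi_d(\alpha,\gamma)$.

Fix $R>0$. Take $G_0\in\Sp_R$ with $|G_0|\le G_0(0)=1$ on $\R$, and put $G=G_0(\cdot-2^k)$. Since $G_0$ decays rapidly,
\begin{equation}\label{peak}
\|G\|^2\ge ca_k,\qquad \|(\cdot-2^k)G\|^2\le C2^{-k(1+\gamma)} .
\end{equation}
Thus $\ell(2^k)\le\epsilon_k:=Ck^{1/2}2^{-k\vartheta}$, while $m(2^k)\ge ca_k$ because of the atom. By \eqref{part}, the interval $I$ containing $2^k$ satisfies
\[
m_I\ell_I^{-\sigma}X_I^{-\kappa}\ge c\,k^{-1-\sigma/2}\,2^{k\vartheta(\sigma-\sigma^*)} .
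\]
Hence $S_2(\sigma,0)=\infty$ for $\sigma>\sigma^*$, and \eqref{up} gives $\beta_2(R)\le\beta^*$. Theorem~\ref{t2}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
Choose $\gamma$ so large that $\beta^*<\beta$, and take $\phi$ from Theorem~\ref{t3}(ii). By Theorem~\ref{t3}(i), it has infinitely many continuations from every $[0,R]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
For $d=1$ and $\gamma=\alpha$ we have $\beta^*=2\alpha=8-4D$. The inequality $2-2H\le\beta^*$ is then equivalent to $H\ge2D-3$.

Let $D>7/4$, that is, $\alpha<1/2$, and take the example of Theorem~\ref{t3}(ii). By \eqref{peak} and Chebyshev's inequality, every $\nu\in\M_R$ gives mass at least $ca_k$ to the interval $|x-2^k|\le2\epsilon_k$. Since $a_k/\epsilon_k\asymp k^{-3/2}2^{k(1/2-\alpha)}\to\infty$, the measure $\nu$ cannot have a bounded density. No continuation is therefore integrable.
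\end{proof}

\end{document}
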